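# FSW-GNN Is Bi-Lipschitz: A Proof by Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Davidson, Dym and Amir proved that, for almost every choice of parameters, their message passing network FSW-GNN has the separation power of the Weisfeiler–Leman (WL) test and is bi-Lipschitz with respect to two graph metrics. Their proof rests on the finite witness theorem for $\sigma$-subanalytic functions. We give a short, self-contained proof with the same width, depth and hypotheses. The idea is to replace every sorting operation by an arbitrary fixed ordering. The resulting networks are affine, and each of them still separates all WL-separable graphs. Both separation and the lower Lipschitz bound then follow from elementary facts about linear equations.

## 1 Introduction

Message passing neural networks (MPNNs) can at best distinguish the graphs that the WL test distinguishes. A finer question is whether they also preserve distances between such graphs. Sverdlov's thesis, *Improving fine-grained expressivity of graph neural networks* [1], answers it with FSW-GNN, in a chapter based on joint work [2]. The thesis consists of four independent works. We take this result, the one its title describes, as its main theorem.

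The known proof has three stages:

1. Each layer is shown to be injective, using the finite witness theorem [3], the injectivity theorem for the FSW embedding [4], and the semialgebraic dimension of the hidden features.
2. The zeros of the doubly stochastic metric are determined by decomposing doubly stochastic matrices into indecomposable blocks.
3. The network is compared with each metric on a common polyhedral subdivision.

The first stage needs real geometry because the sorting order depends on both the input and the parameters. We observe that it does not matter which order is used.

**Contributions.**

- We replace the first stage by the fact that an affine subspace of $\mathbb R^D$ can shrink at most $D+1$ times.
- We replace the block decomposition by a sum of squares.
- We replace the subdivision by a singular value bound, which compares the network and both metrics with a single distance function.

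The proof is given in full in Appendix A and invokes no result from [1–4]. Appendix B is independent of it and gives a short proof of the thesis's theorem on equivariant geometric networks.

### 1.1 Related Works

**Sorting-based embeddings.** Balan, Haghani and Singh [5] enumerate tuples of permutations and bound a linear map from below for each tuple. They do so to compress an embedding that is already known to be injective. We borrow this device and use it to prove separation itself, through all layers of a network. Injectivity and stability of a single sorting layer are studied further in [6–8]. For the graph theorem we know of no proof other than that of [1, 2]; the account in [9] follows the same route.

**Dimension counts and error bounds.** The principle that each generic equation removes one dimension underlies [3, 6]. Our point is that its affine case is enough here. Bounding the distance to a solution set by a residual is a classical idea [10].

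**WL metrics.** The doubly stochastic metric comes from [11] and was extended to vertex features in [2]. The Tree Mover's Distance is due to Chuang and Jegelka [12]. Lemma A.1 below is the fractional isomorphism theorem [13, 14], in the version with features from [2]. Its block-matrix construction is standard, and its norm argument is in the spirit of the Hilbert space treatment in [15].

## 2 Problem Setting

**Graphs and the WL test.** Let $\mathcal G_{\le N}(\Omega)$ be the set of undirected graphs $G=(V,E,X)$ with $1\le n\le N$ vertices and features $x_u\in\Omega\subseteq\mathbb R^d$. We write $A$ for the adjacency matrix and $\mathcal N_u$ for the neighborhood of $u$. A tilde marks the corresponding objects of a second graph $\tilde G$. The WL colors are

$$c_u^0=x_u,\qquad c_u^t=\big(c_u^{t-1},\ \{\!\{c_j^{t-1}:j\in\mathcal N_u\}\!\}\big).$$

Two graphs *agree at round $t$* if their multisets of round-$t$ colors are equal. They then agree at all earlier rounds. They are *WL-equivalent*, written $G\sim\tilde G$, if they agree at every round.

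**The DS metric.** Let $\Pi$ be the set of nonnegative $n\times\tilde n$ matrices with row sums $1/n$ and column sums $1/\tilde n$. With entrywise $\ell_1$ norms,

$$\rho_{\rm DS}(G,\tilde G)=|n-\tilde n|+\min_{S\in\Pi}\Big(\|AS-S\tilde A\|_1+\sum_{i,j}S_{ij}\|x_i-\tilde x_j\|_1\Big).$$

**Tree Mover's Distance.** The height-$t$ computation tree of $u$ has a root with feature $x_u$. If $t>0$, the height-$(t-1)$ trees of the neighbors of $u$ are attached to this root. By induction, two such trees are isomorphic, features included, exactly when their roots have the same round-$t$ color.

A *blank* is a one-node tree with feature $0$, and two blanks are at distance $0$. Recursively, the distance TD between two trees is the $\ell_1$ distance between their root features, plus the least total TD-cost of a bijection between their multisets of child subtrees. These multisets are first padded with blanks to equal size. Likewise, $\mathrm{TMD}(G,\tilde G)$ is the least cost of a padded bijection between the height-$L$ trees of $G$ and those of $\tilde G$.

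As in [1], $L$ is fixed and large enough that agreement at round $L$ implies WL-equivalence. By Lemma A.1, every $L\ge N$ qualifies.

**FSW embedding.** The embedding maps a multiset $\{\!\{y_1,\dots,y_s\}\!\}$ in $\mathbb R^p$ to $\mathbb R^m$. Its last coordinate is $s$. Each coordinate $k<m$ has parameters $v_k\in\mathbb S^{p-1}$ and $\xi_k\in\mathbb R$, and equals

$$\sum_{\ell=1}^s w_\ell(\xi_k)\,\langle v_k,y_{\sigma_k(\ell)}\rangle,\qquad w_\ell(\xi)=2(1+\xi)\int_{(\ell-1)/s}^{\ell/s}\cos(2\pi\xi\tau)\,d\tau. \tag{1}$$

Here $\sigma_k$ is a permutation that sorts the numbers $\langle v_k,y_\ell\rangle$. The empty multiset is mapped to $0$.

**FSW-GNN.** Starting from $h_u^0=x_u$, the network computes, for $t=1,\dots,T$,

$$q_u^t=\mathrm{FSW}^t\{\!\{h_j^{t-1}:j\in\mathcal N_u\}\!\},\qquad h_u^t=\Phi^t(h_u^{t-1},q_u^t).$$

Its output is $F(G)=\Psi\big(\mathrm{FSW}^{\rm glob}\{\!\{h_u^T:u\in V\}\!\}\big)$. Every map has its own parameters and has output dimension $m$.

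**Bi-Lipschitzness.** We write $f\asymp g$ if $cg\le f\le Cg$ for some constants $0<c\le C<\infty$. The network is *bi-Lipschitz* with respect to $\rho$ if $\|F(G)-F(\tilde G)\|_2\asymp\rho(G,\tilde G)$.

## 3 Main Contributions

We prove the following statement, which combines Theorems 3.2 and 3.3 of [2].

**Theorem 3.1** (Proof in Appendix A). *Let $T=N$ and $m\ge 2Nd+2$, and let $\Phi^t$ and $\Psi$ be linear. For almost every choice of parameters:*

1. *For all $G,\tilde G\in\mathcal G_{\le N}(\mathbb R^d)$, we have $F(G)=F(\tilde G)$ if and only if $G\sim\tilde G$.*
2. *For every compact $\Omega$, the map $F$ is bi-Lipschitz on $\mathcal G_{\le N}(\Omega)$ with respect to $\rho_{\rm DS}$.*
3. *If in addition $0\notin\Omega$, it is bi-Lipschitz with respect to* TMD.

There are finitely many underlying graphs with at most $N$ vertices. We may therefore fix $(V,E)$ and $(\tilde V,\tilde E)$, with disjoint vertex sets, and vary only the features

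$$z=(X,\tilde X)\in\mathbb R^D,\qquad D=(n+\tilde n)d\le 2Nd<m-1.$$

Let $Z\subseteq\mathbb R^D$ be the set of $z$ for which $G\sim\tilde G$.

**Frozen networks.** A *scheme* $\sigma$ prescribes an ordering for every evaluation of (1) on either graph. Thus it orders $\mathcal N_u$ for each vertex, layer and coordinate, and it orders $V$ and $\tilde V$ for each readout coordinate. The orderings are arbitrary and need not be related to one another. The *frozen network* uses them instead of sorting. Let $M_\sigma(z)$ be the difference between its outputs on $G$ and $\tilde G$.

There are finitely many schemes, and every feature of a frozen network is an affine function of $z$. For any parameters and any $z$, the orderings that occur in the true computation form a scheme. Hence

$$F(G)-F(\tilde G)=M_\sigma(z)\quad\text{for some scheme }\sigma. \tag{2}$$

A frozen network need not be permutation invariant, but it never confuses WL-separable graphs.

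**Proposition 3.2** (Proof in Appendix A.2). *For almost every choice of parameters, and for every scheme $\sigma$, all zeros of $M_\sigma$ lie in $Z$.*

*Proof idea.* If two frozen aggregations coincide, then $z$ satisfies $m-1>D$ affine equations. Impose them one at a time. Each equation shrinks the solution space, unless its two orderings already match the two multisets term by term on that space.

**From separation to bi-Lipschitzness.** Put $\delta(z)=\min\{1,\operatorname{dist}(z,Z)\}$, with $\delta\equiv1$ if $Z$ is empty.

**Lemma 3.3** (Proof in Appendix A.3). *Let $K\subset\mathbb R^D$ be bounded, and let $f:\mathbb R^D\to[0,\infty)$ satisfy the following conditions.*

- *(i) $f$ is Lipschitz and vanishes on $Z$.*
- *(ii) On $K$ we have $f(z)\ge\min_M\|M(z)\|$, where $M$ ranges over finitely many affine maps whose zeros all lie in $Z$.*

*Then $f\asymp\delta$ on $K$.*

We apply the lemma three times. The affine maps are indexed by schemes for the network, by finitely many matrices $S$ for $\rho_{\rm DS}$, and by matchings of trees for TMD. All three distances are then comparable to $\delta$, and so to each other.

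## 4 Conclusion

Sorting makes FSW-GNN invariant and Lipschitz. Its separation power and lower Lipschitz bound hold for arbitrary orderings, which is why linear algebra suffices to prove them. Like the original proof, ours takes a minimum over very many cases and gives no useful estimate of the distortion.

## Appendix A. Proofs

### A.1 DS metric

**Lemma A.1.** *For $G,\tilde G\in\mathcal G_{\le N}(\mathbb R^d)$, the following are equivalent: (a) the graphs agree at round $N$; (b) $\rho_{\rm DS}(G,\tilde G)=0$; (c) $G\sim\tilde G$.*

*Proof.* Writing $P=nS$, condition (b) says that $n=\tilde n$ and that some doubly stochastic $P$ satisfies $AP=P\tilde A$, with $x_i=\tilde x_j$ whenever $P_{ij}>0$. Clearly (c) implies (a).

(a) ⇒ (b). At each of the rounds $0,\dots,N$, every color occurs in $G$, so the colors partition $V\cup\tilde V$ into at most $N$ classes. Each partition refines the previous one, so two consecutive partitions coincide. In that partition, a class $C$ has the same number $n_C$ of vertices in each graph. Its vertices all have the same feature, and the same number $e(C,C')$ of neighbors in each class $C'$.

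Set $P_{ij}=1/n_C$ if $i\in V$ and $j\in\tilde V$ lie in the same class $C$, and $P_{ij}=0$ otherwise. Counting edges in two ways gives $n_C\,e(C,C')=n_{C'}\,e(C',C)$. Hence, for $i\in C$ and $j\in C'$,

$$(AP)_{ij}=\frac{e(C,C')}{n_{C'}}=\frac{e(C',C)}{n_C}=(P\tilde A)_{ij}.$$

(b) ⇒ (c). We show by induction that $P_{ij}>0$ implies $c_i^t=c_j^t$. Since $P$ is doubly stochastic, this gives agreement at round $t$. The case $t=0$ is given.

Assume the claim for $t$, and let $\chi,\tilde\chi$ be the indicator vectors of a round-$t$ color in the two graphs. Then $P\tilde\chi=\chi$ and $P^\top\chi=\tilde\chi$. The vectors $g=A\chi$ and $\tilde g=\tilde A\tilde\chi$ count neighbors of that color. From $AP=P\tilde A$ and its transpose we get $P\tilde g=g$ and $P^\top g=\tilde g$. Thus $\|g\|_2^2=g^\top P\tilde g=\|\tilde g\|_2^2$, and

$$\sum_{i,j}P_{ij}(g_i-\tilde g_j)^2=\|g\|_2^2+\|\tilde g\|_2^2-2g^\top P\tilde g=0.$$

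So if $P_{ij}>0$, then $i$ and $j$ have equally many neighbors of each color, and $c_i^{t+1}=c_j^{t+1}$. ∎

### A.2 Equivalence to WL

Draw all directions, frequencies and matrix rows independently, from distributions with positive densities. Then "almost surely" means "for almost every choice of parameters". Call a random vector $a$ *nondegenerate* if, for each fixed $b\ne0$, almost surely $\langle a,b\rangle\ne0$.

**Lemma A.2.** *Let $B_1,\dots,B_r:\mathbb R^D\to\mathbb R^p$ be affine, with $r>D$. Let $a_1,\dots,a_r$ be independent nondegenerate vectors in $\mathbb R^p$. Almost surely, for all $z$,*

$$\langle a_k,B_k(z)\rangle=0\ \text{ for all }k\quad\Longrightarrow\quad B_k(z)=0\ \text{ for some }k.$$

*Proof.* Let $H_k$ be the solution set of the first $k$ equations, with $H_0=\mathbb R^D$. It is an affine subspace, possibly empty. Condition on $a_1,\dots,a_{k-1}$. If $B_k(z)\ne0$ at some $z\in H_{k-1}$, then almost surely this $z$ is not in $H_k$.

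So almost surely, for every $k$, either $B_k$ vanishes on $H_{k-1}$ or $H_k\subsetneq H_{k-1}$. (These are conditions on matrix ranks, hence measurable.) If the first alternative ever holds, then that $B_k$ vanishes on $H_r$. Otherwise the dimension drops $r>D$ times, and $H_r$ is empty. ∎

The rows of $\Phi^t$ and $\Psi$ are nondegenerate. So are the coefficients in (1).

**Lemma A.3.** *For $s\ge1$, the vector $a(v,\xi)=(w_1(\xi)v,\dots,w_s(\xi)v)\in(\mathbb R^p)^s$ is nondegenerate.*

*Proof.* Let $b=(b_1,\dots,b_s)\ne0$. For almost every $v$, the numbers $\beta_\ell=\langle v,b_\ell\rangle$ are not all zero. For $\xi\ne0$,

$$\langle a(v,\xi),b\rangle=\frac{1+\xi}{\pi\xi}\sum_{\ell=1}^s\beta_\ell\Big(\sin\frac{2\pi\ell\xi}{s}-\sin\frac{2\pi(\ell-1)\xi}{s}\Big).$$

The largest $\ell$ with $\beta_\ell\ne0$ contributes a frequency that no other term cancels. The sum is therefore a nonzero trigonometric polynomial in $\xi$, and it has countably many zeros. ∎

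*Proof of Proposition 3.2.* Since there are finitely many schemes, we may fix one before drawing the parameters. Consider one map of the frozen network, evaluated at two vertices, or on the two graphs in the case of the readout. Condition on the parameters of all earlier maps. The two inputs are then fixed affine functions of $z$. We claim that almost surely, for all $z$,

$$\text{equal outputs imply equal inputs}, \tag{3}$$

where inputs of an FSW embedding are compared as multisets.

*Linear maps.* Apply Lemma A.2 with the $m$ rows as the $a_k$, and with every $B_k$ equal to the difference of the two inputs.

*FSW embeddings.* If the two multisets have different sizes, the last output coordinates differ. If both are empty, there is nothing to prove. Otherwise, let their elements be $y_1(z),\dots,y_s(z)$ and $y'_1(z),\dots,y'_s(z)$. Let $\sigma_k,\sigma'_k$ be the orderings prescribed for coordinate $k$, and set

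$$B_k(z)=\big(y_{\sigma_k(\ell)}(z)-y'_{\sigma'_k(\ell)}(z)\big)_{\ell=1}^s,\qquad k=1,\dots,m-1.$$

By (1), the $k$-th output coordinates differ by $\langle a(v_k,\xi_k),B_k(z)\rangle$. Since $m-1>D$, Lemmas A.2 and A.3 show that equal outputs force $B_k(z)=0$ for some $k$. The two multisets are then equal. This proves (3).

Almost surely, (3) holds simultaneously for all of the finitely many maps and pairs of evaluations. Then $h_u^t=h_{u'}^t$ implies that $h_u^{t-1}=h_{u'}^{t-1}$, and that $u$ and $u'$ have the same multiset of neighboring features $h^{t-1}$. By induction on $t$,

$$h_u^t=h_{u'}^t\ \Longrightarrow\ c_u^t=c_{u'}^t\qquad(u,u'\in V\cup\tilde V). \tag{4}$$

If $M_\sigma(z)=0$, then (3) for the two readout maps shows that the graphs have the same multiset of features $h^N$. By (4) they agree at round $N$, and Lemma A.1 gives $z\in Z$. ∎

*Proof of Theorem 3.1(1).* If $F(G)=F(\tilde G)$, then $G\sim\tilde G$ by (2) and Proposition 3.2. Conversely, in the true network $h_u^t$ is a function of $c_u^t$, by induction on $t$. So $G\sim\tilde G$ implies $F(G)=F(\tilde G)$. ∎

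### A.3 Bi-Lipschitzness

*Proof of Lemma 3.3.* By (i), $f$ is at most a constant times $\operatorname{dist}(\cdot,Z)$, and it is bounded on $K$. Hence $f\le C\delta$ on $K$.

For the lower bound, it suffices to show that each $M$ in (ii) satisfies $\|M\|\ge c\,\delta$ for some $c>0$. We may use Euclidean norms. If $M$ has no zero, its image is a closed affine subspace that misses the origin, so $\|M\|$ is bounded below by a positive constant. Otherwise,

$$\|M(z)\|\ge c\operatorname{dist}(z,M^{-1}(0))\ge c\operatorname{dist}(z,Z),$$

where $c$ is the least nonzero singular value of the linear part of $M$. If $M\equiv0$, any $c$ will do. ∎

*Proof of Theorem 3.1(2) and (3).* Let $K=\Omega^{n+\tilde n}$. The three distances are defined on all of $\mathbb R^D$, and we check (i) and (ii) for each.

*The network.* The function $\|F(G)-F(\tilde G)\|_2$ is Lipschitz in $z$ because sorting is Lipschitz. It vanishes on $Z$ by part (1). Condition (ii) follows from (2) and Proposition 3.2.

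*The DS metric.* The hyperplanes $(AS-S\tilde A)_{ij}=0$ cut $\Pi$ into finitely many polytopes that do not depend on $z$. On each of them the objective is linear in $S$. The minimum is therefore attained in the finite set $\mathcal S$ of their vertices, so

$$\rho_{\rm DS}=\min_{S\in\mathcal S}\|M_S(z)\|_1,\qquad M_S(z)=\Big(n-\tilde n,\ AS-S\tilde A,\ \big(S_{ij}(x_i-\tilde x_j)\big)_{i,j}\Big).$$

Each $M_S$ is affine, so $\rho_{\rm DS}$ is Lipschitz. Its zero set is $Z$ by Lemma A.1. This gives (i) and (ii).

*The Tree Mover's Distance.* Unrolling the recursion gives $\mathrm{TMD}=\min_\mu\|M_\mu(z)\|_1$. Here $\mu$ ranges over the finitely many choices of bijections at all levels, and the linear map $M_\mu$ lists the feature differences of matched nodes. In particular, TMD is Lipschitz.

A choice $\mu$ that matches no real node to a blank is an isomorphism between the two forests of computation trees, and $M_\mu(z)=0$ says that it preserves features. A feature-preserving isomorphism exists exactly when the graphs agree at round $L$, that is, when $z\in Z$. Hence TMD vanishes on $Z$, and the zeros of these $M_\mu$ lie in $Z$.

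Every other $\mu$ costs at least $\varepsilon=\min_{x\in\Omega}\|x\|_1>0$ on $K$. In (ii), we replace those $M_\mu$ by the constant map $\varepsilon$, which has no zeros.

By Lemma 3.3, all three distances are $\asymp\delta$ on $K$. Taking the worst constants over the finitely many pairs of underlying graphs completes the proof. ∎

**Node-level features.** The same argument gives the node-level theorem of [2]. For $u\in V$, $u'\in\tilde V$ and $t\le N$, take $Z=\{z:c_u^t=c_{u'}^t\}$. Use (4) in place of Proposition 3.2, and the height-$t$ trees of $u$ and $u'$ in place of the forests. This yields $\|h_u^t-h_{u'}^t\|_2\asymp\mathrm{TD}$ for compact $\Omega$ with $0\notin\Omega$.

## Appendix B. Sparse Geometric Graphs

The thesis also proves that equivariant geometric networks (E-GGNNs) of depth $T\ge d+1$ generically identify exactly the connected graphs [1, 16]. That proof cites the global rigidity of graph powers. We keep its first step, which recovers the edges from their lengths, and finish with the standard trilateration idea [17]. This also lowers the required depth.

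Here $x_i\in\mathbb R^d$ is the position of vertex $i$. An E-GGNN computes

$$v_i^0=0,\qquad v_i^t=f_t\{\!\{(v_j^{t-1},x_i-x_j):j\in\mathcal N_i\}\!\},$$

where each $f_t$ is $O(d)$-equivariant. Its output is a function of the multiset of $O(d)$-orbits of the $v_i^T$. It is *maximally expressive* if this function and all $f_t$ are injective. It *identifies* $G$ if every graph with the same output differs from $G$ by a relabeling and a rigid motion.

The positions are *generic* if their coordinates are algebraically independent over $\mathbb Q$. Then the pairwise distances are distinct and positive, and any $d+1$ of the points are affinely independent.

**Theorem B.1.** *Let $G$ have generic positions. If $G$ is disconnected, no E-GGNN identifies it. If $G$ is connected, every maximally expressive E-GGNN with $2T\ge d+1$ identifies it.*

*Proof.* If $G$ is disconnected, translate one component far away. This changes the diameter of the point set but changes no message.

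Let $G$ be connected, and let $\tilde G$ have the same output. Relabel so that $\tilde v_i^T=Q_iv_i^T$ with $Q_i\in O(d)$. Whenever $\tilde v_j^t=Qv_j^t$ with $t\ge1$, equivariance and injectivity give

$$\{\!\{(\tilde v_k^{t-1},\tilde x_j-\tilde x_k):k\in\tilde{\mathcal N}_j\}\!\}=\{\!\{(Qv_k^{t-1},Q(x_j-x_k)):k\in\mathcal N_j\}\!\}. \tag{5}$$

Taking $t=T$, each vertex has the same incident edge lengths in both graphs. The length of an edge $jk$ of $G$ occurs only at $j$ and $k$, once at each. So $\tilde G$ has the same edges with the same lengths, and (5) must pair $k$ with $k$. Applying (5) along paths from $i$, we find that the rigid motion $x\mapsto\tilde x_i+Q_i(x-x_i)$ sends $x_k$ to $\tilde x_k$ for every $k$ within $T$ steps of $i$.

Call a vertex set *aligned* if one rigid motion sends $x_k$ to $\tilde x_k$ throughout it. Every connected set of at most $2T+1$ vertices is aligned, since it lies within $T$ steps of a center of one of its spanning trees.

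Let $U$ be a largest connected aligned set, and suppose $U\ne V$. Then $|U|\ge2T+1$. Choose $k\notin U$ adjacent to $U$, and a connected set $W\subset U$ of size $2T$ that contains a neighbor of $k$. The motions aligning $U$ and $W\cup\{k\}$ agree on $2T\ge d+1$ generic points, so they coincide. Thus $U\cup\{k\}$ is aligned, a contradiction. ∎
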